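# Multi-scale Multiple-Try Metropolis Sampling with a Universal Optimality Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

When no single proposal scale suits the whole state space, a multiple-try sampler can draw a candidate at each of $m$ scales and let a weight function choose among them. We ask whether one implementable rule can compete with all such rules on all targets. We construct a sampler that uses the usual $2m-1$ density evaluations, in two parallel rounds, but may also move to its reference points. For geometrically spaced Gaussian scales, its Dirichlet form is at least a constant multiple of that of every reversible rule for selecting among candidates at those scales, including rules tailored to the target. The constant does not depend on the target, the dimension or $m$. Moving to the reference points is necessary: for samplers that must end at a candidate, the best possible loss is of exact order $\log m/\log\log m$. As an application, a component-wise sampler with no adaptation matches, up to a constant, every choice of state-dependent proposal scales within its range.

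## 1 Introduction

The efficiency of a random walk Metropolis (RWM) sampler depends heavily on the scale of its proposals. For an irregular target the appropriate scale varies over the state space. In a component-wise sampler it is a function of all the other coordinates, and such a function is hard to learn by adaptation.

Yang, Levi, Craiu and Rosenthal (2019) proposed to avoid learning it. Their component-wise multiple-try Metropolis (CMTM) algorithm builds on Liu et al. (2000) and Casarin et al. (2013). It draws one candidate at each of $m$ geometrically spaced scales and selects among them with weights $\pi(y)\|y-x\|^\alpha$. The design rests on the expectation that the sampler will do about as well as the locally best proposal. They supported this by simulation, chose $\alpha=2.9$ empirically, and noted that no theory identified a choice that works for all targets.

For a single proposal, Peskun (1973) showed that the Metropolis–Hastings rule is optimal for every target. For several proposals, no selection rule dominates all the others (Tjelmeland, 2004). Later theory has mostly treated particular weights with identically distributed candidates. It includes scaling limits (Bédard et al., 2012), locally balanced weights (Chang et al., 2022; Gagnon et al., 2023), independence samplers (Yang and Liu, 2023), and comparison inequalities under moment conditions (Caprio et al., 2025).

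Other ways of using many scales include delayed rejection (Tierney and Mira, 1999), position-dependent proposals (Livingstone, 2021), doubling and halving (Liu et al., 2025), and randomized step sizes (Grazzi et al., 2026). Ideal hit-and-run and slice samplers can be compared with RWM in great generality (Rudolf and Ullrich, 2018), but they require exact sampling on lines or level sets. The result closest to ours is Theorem 1 of Pozza and Zanella (2024): no reversible rule with $m$ candidates beats the Metropolis–Hastings sampler for their mixture by more than a factor $m$. As far as we know, this factor is the best available guarantee, valid for all targets, for an implementable sampler against all selection rules.

Here we replace the factor $m$ by a constant (Theorem 1). This is an analogue of Peskun's theorem, up to a constant, for multi-scale sampling. The competitor may use any weights, any dependence between its candidates, and complete knowledge of the target. Our sampler uses only values of the unnormalized density. We also determine the best that a conventional selection rule can do (Theorem 2). Its worst-case loss is of order $\log m/\log\log m$, so no weight function is within a constant of optimal for all targets.

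The idea behind the construction is as follows. Scan the candidates from the largest scale to the smallest, adding up their densities. Once the sum exceeds the density at the current point, the chain has enough long moves available, and most shorter moves are redundant. The exceptions are moves to points of much higher density, which may be the only way in or out of a narrow peak. A low-density region can adjoin many such peaks without having enough mass to carry all their traffic. We therefore let the chain pass through a low-density point without stopping there.

The coupling of the candidates is not new. It is a nested version of the shared centre of Tjelmeland (2004), and is equivalent to the Gaussian crumbs of Neal (2003). Reference points are also reused, in a different way, in the importance tempering scheme of Li et al. (2023). Our contributions are the weights and the comparison theorems.

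Section 2 defines the competing samplers and examines the CMTM weights. Section 3 presents the new algorithm and proves the two theorems. Section 4 gives applications.

## 2 Multiple-try Metropolis with many scales

### 2.1 Selection Rules

Let $\pi$ be any probability density on $\mathbf R^d$, and let $\sigma_1\ge\dots\ge\sigma_m>0$. Write $q_j(x,\cdot)$ for the density of $\mathcal N(x,\sigma_j^2I)$, and put $q=\sum_jq_j$.

A *selection rule* is a $\pi$-reversible Markov kernel $P$ such that
$$P(x,A)\le\int_A q(x,y)\,dy\qquad\text{whenever }x\notin A. \tag{2.1}$$
We denote this class by $\mathcal P$. It contains every reversible sampler that draws candidates with marginals $q_1,\dots,q_m$ and then either stays put or moves to one of them. Conversely, every $P\in\mathcal P$ arises in this way from suitably dependent candidates. To see this, draw the move from $P$, assign it to position $j$ with probability $q_j/q$, and fill each other position from the unused part of its proposal distribution.

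As observed by Pozza and Zanella (2024), reversibility strengthens (2.1). Off the diagonal, the symmetric measure $\pi(dx)P(x,dy)$ has density at most
$$\big(\pi(x)\wedge\pi(y)\big)\,q(x,y). \tag{2.2}$$

We measure efficiency by the Dirichlet form
$$\mathcal E(P,f)=\frac12\int\big(f(y)-f(x)\big)^2\pi(dx)P(x,dy).$$
The *loss* of a reversible kernel $M$ on the target $\pi$ is the smallest $C\le\infty$ such that
$$\mathcal E(P,f)\le C\,\mathcal E(M,f)\qquad\text{for all }P\in\mathcal P\text{ and all }f.$$
A bound on the loss controls the average squared jumping distance (ASJ), the spectral gap and all autocorrelation times (ACT); see Section 4.1. By (2.2), the uniform mixture of the $m$ RWM kernels has loss at most $m$.

### 2.2 The Weights $\pi(y)|y-x|^\alpha$

The CMTM update draws independent candidates, selects one with probability proportional to $\pi(y_j)|y_j-x|^\alpha$, and applies an accept-reject step that makes it reversible. No value of $\alpha$ improves on the order of the mixture's worst-case loss.

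**Proposition 1.** *Let $d=1$ and $\sigma_j=2^{m-j}$, with $m$ large. The uniform mixture, and CMTM with $\alpha=0$, have loss at least $cm$ on some target. For each $\alpha>0$, CMTM has loss at least $c_\alpha 2^{m\min(\alpha,2)/4}/m$ on some target. Here $c,c_\alpha>0$ do not depend on $m$.*

*Proof.* Write $\sigma=\sigma_1$. Let $\pi$ be uniform on $[-\sigma,\sigma]$ and let $f(x)=x/\sigma$. The Dirichlet form of RWM at scale $\sigma$ is a positive absolute constant. Each candidate lies in the support with probability at least $0.47$. So when $\alpha=0$, the conditional probability of selecting $y_j$, given its value, is at most $1/(0.47m)$. Since $\sum_j\sigma_j^2\le 2\sigma^2$, the Dirichlet form of CMTM is $O(1/m)$. The same is true of the mixture.

For $\alpha>0$, let $\pi$ be proportional to $1$ on $B=[-1,1]$, to $\sigma^{-\alpha/4}$ on $1<|x|\le\sigma^2$, and to $0$ elsewhere. Take $f(x)=\operatorname{sign}(x)1_B(x)$. RWM at scale $1$ has Dirichlet form at least $c\,\pi(B)$.

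Now run CMTM from $x\in B$. By (2.2), it leaves $B$ with probability at most $m\sigma^{-\alpha/4}$. Except with probability $O(\sigma^{-1/2})$, we have $\sqrt\sigma\le|y_1-x|\le\sigma^2-1$, and then $y_1$ has unnormalized weight at least $\sigma^{\alpha/4}$. The candidates in $B$ have total weight at most $m2^\alpha$. Hence the chain moves with probability $O(\sigma^{-1/2}+m2^\alpha\sigma^{-\alpha/4})$. Its Dirichlet form is at most $4\pi(B)$ times this bound. ∎

## 3 Recycled multiple-try Metropolis

### 3.1 The Algorithm (RMTM)

Put $t_j=\sigma_j^2/2$. From a state $x$ with $\pi(x)>0$, the recycled multiple-try Metropolis (RMTM) kernel $K$ performs the following steps.

1. Let $z_j$ be the position at time $t_j$ of a single Brownian motion started at $x$. Draw $y_j\sim\mathcal N(z_j,t_jI)$ independently for $1\le j\le m$.

2. Compute
$$v_j=\min\Big\{\pi(y_j),\ \Big(\pi(x)-\sum_{i<j}\pi(y_i)\Big)_+\Big\}.$$
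Set $s=j$ with probability $v_j/(2\pi(x))$, and $s=0$ with the remaining probability.

3. Define a *pivot* $p$ and reference points $x_1^*,\dots,x_m^*$ as follows.
   - If $s=0$, set $p=x$ and $x_j^*=y_j$ for all $j$.
   - If $s\ge1$, set $p=y_s$, $x_s^*=x$, and $x_j^*=y_j$ for $j<s$. For $j>s$, replace $z_j$ by the position at time $t_j$ of a single Brownian bridge from $p$ at time $0$ to $z_s$ at time $t_s$, and draw $x_j^*\sim\mathcal N(z_j,t_jI)$ independently.

4. Set $x_0^*=p$ and compute
$$w_0=2\pi(p)-\min\Big\{\pi(p),\sum_{i=1}^m\pi(x_i^*)\Big\},\qquad w_j=\min\Big\{\pi(p),\ \Big(\pi(x_j^*)-\sum_{1\le i<j}\pi(x_i^*)\Big)_+\Big\}.$$

5. Move to one of $x_0^*,\dots,x_m^*$, with probabilities proportional to $w_0,\dots,w_m$.

Each $y_j$ has density $q_j(x,\cdot)$. Step 2 is well defined because $\sum_jv_j\le\pi(x)$. The algorithm needs at most $2m-1$ new density evaluations, in two parallel rounds, and does not need the normalizing constant.

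For the analysis, give $X$ Lebesgue measure and generate $Z_j,Y_j$ from $X$ as in step 1. We write $\mathbf E$ for integration against the resulting $\sigma$-finite measure. By translation invariance, this measure has a second description. The point $Z_1$ has Lebesgue measure, and $Z_2-Z_1,\dots,Z_m-Z_{m-1},X-Z_m$ are independent centred Gaussians with variances $t_1-t_2,\dots,t_{m-1}-t_m,t_m$ in each coordinate. Conditioning on $X$ or on $Z_1$ gives an ordinary probability measure.

Adjoin independent uniform variables $U_1,\dots,U_m$ on $[0,1]$, for use in Section 3.2, and let
$$\mathcal H_j=\sigma(Z_1,\dots,Z_j,\ Y_1,\dots,Y_{j-1},\ U_1,\dots,U_m).$$
The second description gives the following property.

**(S)** *Given $\mathcal H_j$, the points $X$ and $Y_j$ are independent with common law $\mathcal N(Z_j,t_jI)$. The same holds for $Y_l$ and $Y_j$, for each $l>j$.*

In particular, we may exchange $X$ and $Y_j$ in the integral of any nonnegative function of $(\mathcal H_j,X,Y_j)$. We call this *swapping at level $j$*.

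Put $Y_0=X$, $S_0=0$, $S_j=\sum_{i=1}^j\pi(Y_i)$, and
$$V_j=\pi(Y_j)\wedge(\pi(X)-S_{j-1})_+,\qquad W_j=\pi(X)\wedge(\pi(Y_j)-S_{j-1})_+\qquad(1\le j\le m).$$
Also put $W_0=2\pi(X)-\pi(X)\wedge S_m$. Swapping at level $j$ exchanges $V_j$ and $W_j$, and
$$\sum_{j=1}^mV_j\le\pi(X)\le W_0. \tag{3.1}$$

**Lemma 1.** *If $x\sim\pi$, then on the event $s=j$ the configuration $(p,z,x^*)$ has the law of $(X,Z,Y)$ weighted by $W_j/2$. The kernel $K$ is $\pi$-reversible and positive semidefinite, and for bounded $f$,*
$$\mathcal E(K,f)=\frac12\,\mathbf E\Big[\min_{c\in\mathbf R}\sum_{j=0}^mW_j\big(f(Y_j)-c\big)^2\Big]. \tag{3.2}$$

*Proof.* For $j=0$ the first claim follows from $\pi(X)-\frac12\sum_jV_j=W_0/2$.

For $j\ge1$, steps 1 and 2 produce the law of $(\mathcal H_j,X,Y_j)$ weighted by $V_j/2$. Step 3 exchanges the last two variables, which by (S) changes the weight to $W_j/2$. It then draws the variables with index above $j$ from their conditional law given $(\mathcal H_j,X,Y_j)$. This proves the first claim.

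It follows that step 5 draws an index from the conditional law of $s$ given the configuration. Since $x=x_s^*$, the old and new states are conditionally independent and identically distributed. This gives reversibility and positivity. The Dirichlet form is the expected conditional variance of $f(x_s^*)$, which is (3.2). ∎

### 3.2 Records and a Maximal Inequality

Call $j$ a *record* if the event
$$R_j=\{\pi(Y_j)>2S_{j-1}\}$$
occurs. We will show that the moves to records control all other moves.

Fix a bounded $f$. For $1\le j\le m+1$, let $g_j(x)$ be a bounded measurable function of $x$ and $Y_1,\dots,Y_{j-1}$. Put
$$e_j=1_{R_j}W_j\big(f(Y_j)-g_j(X)\big)^2.$$
We say that $(g_j)$ *tracks $f$ at cost $D$*, where $D\ge0$ is a random variable, if the following hold whenever $\pi(X)>0$.

**(T1)** Off $R_j$, $g_{j+1}(X)=g_j(X)$. On $R_j$, $|g_{j+1}(X)-f(Y_j)|\le|g_j(X)-f(Y_j)|$.

**(T2)** $\pi(X)\big(f(X)-g_j(X)\big)^2\le D$ for every $j$, and $\sum_je_j\le2D$.

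Let $M_j=\pi(X)\wedge2S_j$.

**Lemma 2.** *If $(g_j)$ tracks $f$ at cost $D$, there are $\mathcal H_j$-measurable variables $A_j$ such that*
$$\mathbf E\Big[\max_{1\le j\le m}M_{j-1}\big(f(X)-A_j\big)^2\Big]\le398\,\mathbf ED.$$

*Proof.* Define
$$r_j=\mathbf E[1_{R_j}\mid\mathcal H_j],\qquad \beta_j=\mathbf E[1_{R_j}f(Y_j)\mid\mathcal H_j]/r_j,\qquad \kappa_j=1\wedge12r_j,$$
with $\beta_j=0$ if $r_j=0$. These do not depend on the $U_i$. Let $O_j=\{U_j\le\kappa_j\}$.

Start from $A_1=0$. Set $A_j'=\beta_j$ on $O_j$ and $A_j'=A_j$ otherwise. Then set $A_{j+1}=f(Y_j)$ on $R_j$ and $A_{j+1}=A_j'$ otherwise. Thus $A_j$ is reset at every record, and also at some extra random times. The extra resets will absorb the growth of $M_j$.

Write
$$\Phi_j=M_{j-1}(g_j(X)-A_j)^2,\qquad \Phi_j'=M_{j-1}(g_j(X)-A_j')^2,\qquad \Psi_j=M_{j-1}(g_j(X)-\beta_j)^2,$$
and let
$$T=\Phi_{m+1}+\sum_{j=1}^m\big(1_{O_j}\Phi_j+1_{R_j}\Phi_j'\big).$$
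We have $\mathbf ET<\infty$, since $T$ is at most a constant multiple of $\pi(X)$.

Given $j$, let $k\ge j$ be the first index at which $O_k$ or $R_k$ occurs, or $k=m+1$ if there is none. Then $A_k=A_j$, $M_{k-1}\ge M_{j-1}$ and $\Phi_k\le T$. By (T2),
$$M_{j-1}(f(X)-A_j)^2\le2T+2D.$$
So it suffices to prove $\mathbf ET\le198\,\mathbf ED$.

On $R_j$ we have $\pi(Y_j)-S_{j-1}>S_{j-1}$, and hence $M_{j-1}\le2W_j$ and $M_j\le6W_j$. The first inequality, together with (S) and Jensen's inequality, gives
$$\mathbf E[r_j\Psi_j]\le2\,\mathbf Ee_j. \tag{3.3}$$
The second, together with (T1), gives $\Phi_{j+1}\le6e_j$ on $R_j$. Off $R_j$ we have $\Phi_{j+1}=\Phi_j'+G_j$, where
$$G_j=1_{R_j^c}\,\delta_j\,(g_j(X)-A_j')^2,\qquad \delta_j=M_j-M_{j-1}=2\pi(Y_j)\wedge(\pi(X)-2S_{j-1})_+.$$
Therefore
$$\Phi_{j+1}+1_{R_j}\Phi_j'\le\Phi_j'+6e_j+G_j,\qquad \Phi_j'+1_{O_j}\Phi_j=\Phi_j+1_{O_j}\Psi_j.$$
Summing over $j$ and using $\Phi_1=0$,
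$$T\le\sum_j\big(1_{O_j}\Psi_j+6e_j+G_j\big). \tag{3.4}$$
By (3.3), $\mathbf E[1_{O_j}\Psi_j]\le24\,\mathbf Ee_j$. For the last term in (3.4), write
$$G_j\le3\delta_j(g_j(X)-f(X))^2+3\delta_j(f(X)-g_j(Y_j))^2+3\cdot1_{R_j^c}\delta_j(g_j(Y_j)-A_j')^2. \tag{3.5}$$
Since $\sum_j\delta_j\le\pi(X)$, the first terms in (3.5) sum to at most $3D$.

In the other two terms we swap at level $j$. This turns $\delta_j$ into
$$2\pi(X)\wedge(\pi(Y_j)-2S_{j-1})_+\le2W_j1_{R_j}.$$
So the second term has integral at most $6\,\mathbf Ee_j$. The swap also turns $R_j^c$ into $\{\pi(X)\le2S_{j-1}\}$, on which $W_j\le\pi(X)=M_{j-1}$. So the third term has integral at most $6\,\mathbf E[1_{R_j}\Phi_j']$. Since $r_j(1-\kappa_j)\le\kappa_j/12$, (S) and (3.3) give
$$\mathbf E[1_{R_j}\Phi_j']=\mathbf E[r_j(1-\kappa_j)\Phi_j]+\mathbf E[r_j\kappa_j\Psi_j]\le\tfrac1{12}\mathbf E[1_{O_j}\Phi_j]+2\,\mathbf Ee_j.$$
Substituting these bounds in (3.4),
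$$\mathbf ET\le(24+6+6+12)\sum_j\mathbf Ee_j+3\,\mathbf ED+\tfrac12\mathbf ET\le99\,\mathbf ED+\tfrac12\mathbf ET.$$
This proves the lemma. ∎

### 3.3 Comparison with an Arbitrary Selection Rule

We consider two settings. Neither restricts the target.

**(A1)** The dimension is arbitrary, $\sigma_{j+1}\le\theta\sigma_j$ for all $j$ and some $\theta\in(0,1)$, and $P\in\mathcal P$. In this case put $b=(2-\theta)/(1-\theta)$.

**(A2)** The dimension is $1$ and the scales are arbitrary, with repetitions allowed. The kernel $P$ is $\pi$-reversible and satisfies (2.1) with each $q_j(x,y)$ restricted to $|y-x|\le\sigma_j$. In this case put $b=3$.

We use Gebelein's (1941) inequality in the following form. If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then for square-integrable $h,h'$,
$$|\operatorname{Cov}(h(\xi),h'(\xi'))|\le|\rho|\sqrt{\operatorname{Var}h(\xi)\,\operatorname{Var}h'(\xi')}.$$

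**Proposition 2.** *Assume (A1) or (A2). If $(g_j)$ tracks a bounded $f$ at cost $D$, then*
$$\mathcal E(P,f)\le1604\,b\,\mathbf ED.$$

*Proof.* As in (2.2), the off-diagonal density of $\pi(dx)P(x,dy)$ can be written as
$$\sum_ja_j(x,y)\big(\pi(x)\wedge\pi(y)\big)q_j(x,y),$$
with symmetric functions $a_j$ taking values in $[0,1]$. Under (A2) we can take $a_j=0$ when $|x-y|>\sigma_j$. Put
$$J_j=a_j(X,Y_j)\big(\pi(X)\wedge\pi(Y_j)\big),\qquad h_j=J_j/\pi(X),\qquad \Delta_j=f(Y_j)-f(X),$$
with $h_j=0$ if $\pi(X)=0$. Then $0\le h_j\le1$, and
$$I:=\sum_j\mathbf E[J_j\Delta_j^2]=2\mathcal E(P,f).$$
Because $P$ is a Markov kernel, $\sum_j\mathbf E[h_j\mid X]\le1$. We first turn this bound on the mean into a pointwise bound, at the price of discarding some moves.

*Step 1: a second moment bound.* For $u\ge0$, let $N(u)=\sum_jh_j1\{\Delta_j^2>u\}$. We claim that
$$\mathbf E[N(u)^2\mid X]\le b\,\mathbf E[N(u)\mid X]. \tag{3.6}$$
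Given $X$, the $j$th summand is a $[0,1]$-valued function of the standard Gaussian vector $\xi_j=(Y_j-X)/\sigma_j$. For $i<j$, the cross-covariance of $\xi_i$ and $\xi_j$ is $\rho_{ij}I$, where $\rho_{ij}=\sigma_j/(2\sigma_i)$.

Under (A1), the symmetric matrix $(\rho_{ij})$ with unit diagonal has row sums at most $1/(1-\theta)$. The variance of each summand is at most its mean. Gebelein's inequality therefore gives
$$\operatorname{Var}(N(u)\mid X)\le\mathbf E[N(u)\mid X]/(1-\theta).$$
Since $\mathbf E[N(u)\mid X]\le1$, (3.6) follows.

Under (A2), we have $\rho_{ij}\le1/2$. On $|\xi_j|\le1$, the joint density of $(\xi_i,\xi_j)$ is at most $(1-\rho_{ij}^2)^{-1/2}e^{1/2}<2$ times the product of its marginals. So $\mathbf E[N(u)^2\mid X]\le\mathbf E[N(u)\mid X]+2\,\mathbf E[N(u)\mid X]^2$, and (3.6) follows again.

*Step 2: truncation.* Order the indices by decreasing $\Delta_j^2$, breaking ties by index. In this order, choose each $\eta_j\in[0,1]$ as large as possible subject to
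$$\sum_j\eta_jh_j\le b. \tag{3.7}$$
The indices with $\Delta_j^2>u$ form an initial segment of the order, so
$$\sum_j(1-\eta_j)h_j1\{\Delta_j^2>u\}=(N(u)-b)_+\le\frac{N(u)^2}{4b}.$$
Multiply by $\pi(X)$, integrate over $u$, and apply (3.6). This gives
$$\sum_j\mathbf E[(1-\eta_j)J_j\Delta_j^2]\le I/4.$$

Let $\gamma_j=\mathbf E[\eta_j\mid\mathcal H_j,X,Y_j]$, and let $\gamma_j^*$ be its swap at level $j$. The quantity $J_j\Delta_j^2$ is unchanged by that swap, and $1\le\gamma_j\gamma_j^*+(1-\gamma_j)+(1-\gamma_j^*)$. Hence
$$\mathcal E(P,f)=I/2\le\sum_j\mathbf E[\gamma_j\gamma_j^*J_j\Delta_j^2]. \tag{3.8}$$
We split each term according to whether $\max\{\pi(X),\pi(Y_j)\}$ exceeds $2S_{j-1}$.

*Step 3: the maximum exceeds $2S_{j-1}$.* By symmetry, this part of (3.8) is at most
$$2\sum_j\mathbf E\big[\eta_jJ_j\Delta_j^2\,1_{R_j}1\{\pi(Y_j)\ge\pi(X)\}\big].$$
On the indicated event $J_j\le\pi(X)\le2W_j$, so
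$$\eta_jJ_j\Delta_j^2\le2\eta_jh_j\,\pi(X)(f(X)-g_j(X))^2+4e_j.$$
By (T2), (3.7) and $b\ge2$, this part is at most $2(2b+8)\mathbf ED\le12b\,\mathbf ED$.

*Step 4: the maximum is at most $2S_{j-1}$.* With $A_j$ from Lemma 2, use
$$\Delta_j^2\le2(f(X)-A_j)^2+2(f(Y_j)-A_j)^2.$$
Swapping at level $j$ leaves $A_j$ unchanged, so the two terms contribute equally. On the present event $J_j=h_jM_{j-1}$. By (3.7) and Lemma 2, this part of (3.8) is at most
$$4\sum_j\mathbf E\big[\eta_jh_jM_{j-1}(f(X)-A_j)^2\big]\le1592\,b\,\mathbf ED.$$
Adding the two parts completes the proof. ∎

### 3.4 Optimality of RMTM

**Theorem 1.** *Let $\pi$ be any probability density on $\mathbf R^d$, and assume (A1) or (A2). Then for every measurable $f$,*
$$\mathcal E(P,f)\le3300\,b\,\mathcal E(K,f).$$
*In particular, if $\sigma_{j+1}\le\sigma_j/2$ for all $j$, then RMTM has loss at most $9900$ for every target, every dimension and every $m$.*

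*Proof.* By truncation and monotone convergence, we may assume that $f$ is bounded. Let $D$ be the minimum appearing in (3.2), so that $\mathbf ED=2\mathcal E(K,f)$.

When $\pi(X)>0$, let $g_j(X)$ be the minimizer, and $D_j$ the minimum value, of
$$c\mapsto\pi(X)(f(X)-c)^2+\sum_{1\le i<j}1_{R_i}W_i(f(Y_i)-c)^2.$$
When $\pi(X)=0$, put $g_j(X)=f(X)$. Then $g_j(X)$ is a running weighted mean that changes only at records, so (T1) holds.

Since $W_0\ge\pi(X)$, we have $\pi(X)(f(X)-g_j(X))^2\le D_j\le D$. Let $\omega_j=\pi(X)+\sum_{1\le i<j}1_{R_i}W_i$, so that $\omega_j\ge W_j$. The updating formula for a weighted sum of squares gives
$$D_{j+1}-D_j=\frac{\omega_j}{\omega_j+W_j}\,e_j\ge\frac{e_j}2.$$
Thus $\sum_je_j\le2D$, and (T2) holds. Proposition 2 now gives $\mathcal E(P,f)\le3208\,b\,\mathcal E(K,f)$. ∎

*Remark.* The uniform density on $[x-\sigma_j,x+\sigma_j]$ is at most $3q_j(x,\cdot)$. So, with an extra factor $3$, case (A2) covers every reversible rule for uniform candidates with arbitrary half-widths $\sigma_j$: apply the theorem to $\frac23\mathrm{Id}+\frac13P$.

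For untruncated Gaussian candidates, some spacing condition is needed for this kernel. Suppose that $d=1$, all $\sigma_j=1$, and $\pi$ is uniform on a very long interval. Then RMTM has bounded ASJ. A selection rule can use only jumps from the Gaussian tails of probability $1/m$, and so attain an ASJ of order $\log m$.

### 3.5 Is Recycling Necessary?

RMTM can end at a reference point drawn in the second round, so it need not belong to $\mathcal P$. The next theorem gives the exact price of forbidding such moves.

**Theorem 2.** *Let $\sigma_{j+1}=\sigma_j/2$ for all $j$. There are absolute constants $c,C>0$ such that the following hold for all large $m$.*

*(a) There is an explicit selection rule $K'$, using at most $2m-1$ density evaluations, whose loss is at most $C\log m/\log\log m$ for every target in every dimension.*

*(b) There is a target on $\mathbf R$ on which every selection rule has loss at least $c\log m/\log\log m$.*

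*Proof of (a).* Put $\lambda=\max\{2,\sqrt{\log m}\}$ and $L=3+\log_2\lambda$. Let $n$ be the least integer with $\lambda^n\ge2m^2$.

Assign each record $j$ a class according to the ratio $\pi(Y_j)/\pi(X)$. The class is $0$ if the ratio is at most $\lambda$. It is $k$ if the ratio lies in $(\lambda^k,\lambda^{k+1}]$ with $1\le k<n$, and it is $n$ if the ratio exceeds $\lambda^n$. The densities at successive records more than double, so the classes are nondecreasing. A record of positive class has $W_j=\pi(X)$.

Call the last record in each positive class its *leader*. Set $u_j=1/(2L)$ for records of class $0$, $u_j=1/(2n)$ for leaders, and $u_j=0$ otherwise. The records with $\pi(Y_j)\le\pi(X)$ have total weight $\sum W_j\le2\pi(X)$, and class $0$ contains at most $1+\log_2\lambda$ other records. Hence $\sum_{j\ge1}u_jW_j\le\pi(X)\le W_0$.

Define $K'$ by computing the $u_j$ from the configuration $(p,x^*)$ and replacing step 5 by the following step.

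> 5′. If $s=0$, move to $x_j^*$ with probability $u_jw_j/w_0$, for $1\le j\le m$. If $s\ge1$, move to $p$ with probability $u_s$. Otherwise stay at $x$.

This update of the index is reversible for the weights $w_j$, so $K'$ is $\pi$-reversible by Lemma 1. Every move ends at one of the original $y_j$, so $K'\in\mathcal P$.

Let $f$ be bounded. For a record $j$ of positive class, let $\bar j$ be the leader of its class. Define
$$F_0=\sum_{\text{class }0}W_j\Delta_j^2,\qquad F_1=\pi(X)\sum_{\text{leaders}}\Delta_j^2,\qquad F_2=\pi(X)\sum_{\text{class}\ge1}\big(f(Y_j)-f(Y_{\bar j})\big)^2.$$
By Lemma 1,
$$\mathcal E(K',f)=\frac12\sum_{j\ge1}\mathbf E[u_jW_j\Delta_j^2]=\frac{\mathbf EF_0}{4L}+\frac{\mathbf EF_1}{4n}. \tag{3.9}$$

Let $g_j(X)$ be the value of $f$ at the last record of positive class before $j$, or $f(X)$ if there is none. Then (T1) holds, and $\pi(X)(f(X)-g_j(X))^2\le2F_1+2F_2$.

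The class $0$ records contribute $F_0$ to $\sum_je_j$. For consecutive records $i<j$ of positive class, write
$$f(Y_j)-f(Y_i)=\big(f(Y_j)-f(Y_{\bar j})\big)-\big(f(Y_i)-f(Y_{\bar i})\big)+\Delta_{\bar j}-\Delta_{\bar i}.$$
The last two terms cancel unless the class changes. For the first record of positive class, use $\Delta_j=(f(Y_j)-f(Y_{\bar j}))+\Delta_{\bar j}$. Each term is used at most twice, so $\sum_je_j\le F_0+8F_1+8F_2$. Thus $(g_j)$ tracks $f$ at cost
$$D=F_0+4F_1+4F_2.$$

It remains to bound $\mathbf EF_2$. Put
$$\chi_j(y)=1\{2S_j<\pi(y)\le\lambda\pi(Y_j)\}\,\big(f(y)-f(Y_j)\big)^2.$$
The classes $1,\dots,n-1$ contribute at most $\sum_j\sum_{l>j}W_l\chi_j(Y_l)$ to $F_2$. Swapping at level $l$ and using (3.1),
$$\sum_{l>j}\mathbf E[W_l\chi_j(Y_l)]=\sum_{l>j}\mathbf E[V_l\chi_j(X)]\le\mathbf E[\pi(X)\chi_j(X)]\le\lambda\,\mathbf E[\pi(Y_j)\chi_j(X)].$$
After a swap at level $j$, the last expression becomes
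$$\lambda\,\mathbf E\big[\pi(X)\,1\{2S_{j-1}+2\pi(X)<\pi(Y_j)\le\lambda\pi(X)\}\,\Delta_j^2\big].$$
On this event $j$ is a record of class $0$ with $W_j=\pi(X)$. So these classes contribute at most $\lambda\mathbf EF_0$ to $\mathbf EF_2$.

A pair $j<l=\bar j$ in class $n$ contributes to $F_2$ at most
$$\lambda^{-n}\pi(Y_j)\,1\{\pi(Y_l)>2S_{j-1}+2\pi(Y_j)\}\,\big(f(Y_l)-f(Y_j)\big)^2.$$
By (S), we may replace $(Y_j,Y_l)$ by $(X,Y_j)$ in its integral. That integral is therefore at most
$$\lambda^{-n}\mathbf E[1_{R_j}W_j\Delta_j^2]\le\lambda^{-n}\mathbf E[F_0+2F_1+2F_2].$$
There are at most $m^2/2$ pairs, so
$$\mathbf EF_2\le\lambda\mathbf EF_0+\tfrac14\mathbf E[F_0+2F_1+2F_2].$$
All these integrals are finite. Hence $\mathbf EF_2\le(2\lambda+\frac12)\mathbf EF_0+\mathbf EF_1$, and by (3.9),
$$\mathbf ED\le(8\lambda+3)\mathbf EF_0+8\,\mathbf EF_1\le\max\{4L(8\lambda+3),\,32n\}\,\mathcal E(K',f).$$
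The maximum is $O(\log m/\log\log m)$. Proposition 2 and truncation of $f$ now prove (a).

*Proof of (b).* Rescale so that $\sigma_j=2^{-j}$. Let $n$ be the largest power of two with $n^n\le m$. Then $n$ is of order $\log m/\log\log m$, and we may assume $n\ge32$. We build $n$ sets that communicate mainly through a common region of small mass.

For $1\le k\le n$, put $N_k=n^k$. Divide $[0,1]$ into cells of length $2^{-N_k}$, called $k$-cells. Let $C_k$ be the union of their central subintervals of relative length $1/N_k$. For $l>k$, the set $C_k$ is a union of $l$-cells, so $|C_k\cap C_l|=1/(N_kN_l)$. Put
$$B_k=C_k\setminus\bigcup_{i<k}C_i,\qquad B_0=[0,1]\setminus\bigcup_kC_k.$$
Let $\pi$ equal $N_k$ on $B_k$, $1$ on $B_0$, and $0$ elsewhere. We omit the normalizing constant, which cancels in the loss.

*Every rule neglects some $B_k$.* Let $M\in\mathcal P$ and $F(dx,dy)=\pi(dx)M(x,dy)$. By symmetry, $\sum_{k\ge1}F(B_k\times B_0)\le\pi(B_0)\le1$.

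We have $q(x,y)\le2/|x-y|$. Indeed, $|x-y|q(x,y)$ is a sum of $u\varphi(u)$ over a doubling sequence of values $u$, where $\varphi$ is the standard normal density. The terms with $u\le1$ sum to less than $0.8$, and the rest to less than $0.4$.

Let $\psi(x)=\int_{C_k}2|x-y|^{-1}dy$ and let $l>k$. The function $\psi$ is convex on each $l$-cell outside $C_k$. Its mean over the central subinterval is thus at most its mean over the cell. By (2.2),
$$F(B_k\times B_l)\le N_k\int_{C_l\setminus C_k}\psi\le\frac{N_k}{N_l}\int_{[0,1]\setminus C_k}\psi.$$
Each component $Q$ of $C_k$ has length $\ell=2^{-N_k}/N_k$, and
$$\int_Q\int_{[0,1]\setminus Q}\frac{dx\,dy}{|x-y|}\le2\ell\big(1+\log(1/\ell)\big)\le4\ell N_k.$$
These lengths sum to $1/N_k$, so $F(B_k\times B_l)\le8N_k/N_l$. Consequently
$$\sum_{k=1}^n\mathcal E(M,1_{B_k})\le1+16\sum_{k<l}n^{k-l}\le17,$$
and $\mathcal E(M,1_{B_k})\le17/n$ for some $k$.

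*Each $B_k$ is served well by some rule.* For $j\le N_k$ and every $x$,
$$\int_{C_k}q_j(x,y)\,dy\le2/N_k. \tag{3.10}$$
This holds because the sum of $q_j(x,\cdot)$ over a lattice of spacing $h\le\sigma_j$ is at most $1/h+\max q_j\le2/h$.

Define $P_k$ by giving $\pi(dx)P_k(x,dy)$ the density $\frac12\sum_{j\le N_k}q_j(x,y)$ on $(B_k\times B_0)\cup(B_0\times B_k)$, with no other moves. The probability of moving is at most $1/2$ from $B_k$, and at most $1$ from $B_0$ by (3.10). Thus $P_k\in\mathcal P$.

Fix $j\le N_k$. Applying (3.10) to the finer of the two sets gives $\int_{C_k}\int_{C_i}q_j\le2/(N_kN_i)$ for every $i$. Also, $\int_0^1q_j(x,y)\,dy\ge0.47$ for $x\in[0,1]$. Removing the points $x\in C_i$ with $i<k$, and then the points $y\in\bigcup_iC_i$, we obtain
$$\int_{B_k}\int_{B_0}q_j\ge\frac1{N_k}\Big(0.47-3\sum_i\frac1{N_i}\Big)\ge\frac1{4N_k}.$$
Hence $\mathcal E(P_k,1_{B_k})\ge1/8$ for every $k$. The loss of $M$ is therefore at least $n/136$. ∎

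## 4 Applications

### 4.1 Jumping Distance and Autocorrelation Time

Write $\tau_P(f)$ for the ACT of a nonconstant $f\in L^2(\pi)$, that is, the asymptotic variance of its ergodic averages divided by $\operatorname{Var}_\pi f$. Let $\operatorname{Gap}(P)=\inf_f\mathcal E(P,f)/\operatorname{Var}_\pi f$.

**Corollary 1.** *Assume (A1) or (A2), and let $C=3300b$. Then*
$$\operatorname{ASJ}(K)\ge\frac{\operatorname{ASJ}(P)}C,\qquad \operatorname{Gap}(K)\ge\frac{\operatorname{Gap}(P)}C,\qquad 1+\tau_K(f)\le C\big(1+\tau_P(f)\big).$$

*Proof.* The stationary ASJ is twice the sum of the Dirichlet forms of the coordinate functions, so the first two bounds follow directly from Theorem 1. For centred $f$, the spectral theorem gives
$$\tfrac12(1+\tau_P(f))\operatorname{Var}_\pi f=\sup_{g\in L^2(\pi)}\{2\langle f,g\rangle_\pi-\mathcal E(P,g)\}.$$
Apply Theorem 1 inside the supremum and rescale $g$. ∎

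Since $K$ is positive semidefinite, its gap also gives its geometric rate of convergence in $L^2(\pi)$.

### 4.2 Component-wise Sampling

Take $\sigma_{j+1}=\sigma_j/2$. Let $K_k$ apply one-dimensional RMTM to the conditional density $\pi(\cdot\mid x_{[-k]})$ of the $k$th coordinate. Let $P_k$ be the Metropolis–Hastings update of that coordinate with proposal $\mathcal N(x_k,s_k(x)^2)$, where $s_k:\mathbf R^d\to[\sigma_m,\sigma_1]$ is any measurable function.

**Corollary 2.** *For every target, all such functions $s_k$, and all random scan probabilities $p_1,\dots,p_d$,*
$$\mathcal E\Big(\sum_kp_kP_k,\,f\Big)\le19800\;\mathcal E\Big(\sum_kp_kK_k,\,f\Big).$$

*Proof.* A one-dimensional normal density with standard deviation in $[\sigma_j/2,\sigma_j]$ is at most $2q_j$. Hence, for fixed $x_{[-k]}$, the kernel $(\mathrm{Id}+P_k)/2$ is a selection rule for the conditional target. Apply Theorem 1, integrate over $x_{[-k]}$, and sum over $k$. ∎

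So even perfect knowledge of the best local scale in this range is worth only a constant factor per update.

The same argument applies to CMTM with any weights and any fixed set of scales in $[\sigma_m,\sigma_1]$, such as a set found by adaptation. If each interval $(\sigma_j/2,\sigma_j]$ contains at most $r$ of those scales, the constant is $19800\,r$.

### 4.3 Targets on Function Spaces

Let $\pi$ be a density with respect to a centred Gaussian measure $\mu$ on a separable Hilbert space. The preconditioned Crank–Nicolson proposals (Cotter et al., 2013) are $\sqrt{1-\sigma_j^2}\,x+\sigma_j\xi$, with $\xi\sim\mu$ and $\sigma_j<1$.

In the algorithm, replace Brownian motion, its bridges and its transition laws by those of the $\mu$-reversible Ornstein–Uhlenbeck process. Choose $t_j$ so that $1-e^{-4t_j}=\sigma_j^2$. Then $y_j$ has the required law. The proof of Theorem 1 used three facts about the proposals, and each remains true when $X\sim\mu$.

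- Property (S) follows from reversibility and the Markov property.
- Bound (2.2) holds relative to the symmetric measure obtained from $\mu$ and the sum of the proposal kernels.
- For $i<j$, the conditional cross-covariance of $Y_i$ and $Y_j$ is $e^{-2t_i}(1-e^{-2t_j})\le\sigma_j^2/2$ times the covariance of $\mu$. Hence $\rho_{ij}\le\sigma_j/(2\sigma_i)$.

Gebelein's inequality is dimension-free, so Theorem 1 holds under (A1) in this setting with the same constant.

## 5 Conclusion and Discussion

Multi-scale multiple-try sampling was motivated by the hope that one sampler could behave, everywhere in the state space, like the best of its proposals. Theorem 1 shows that this can be achieved up to a constant for every target, and even against rules that combine the proposals with full knowledge of the target. The weights $\pi(y)|y-x|^\alpha$ do not achieve it. By Theorem 2, neither do any other weights in the conventional algorithm, although the unavoidable loss grows very slowly. The loss becomes bounded once the reference points, whose densities are computed anyway, are allowed as destinations.

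The results have three limitations. First, the comparison is per iteration. This is the natural measure against other multiple-try samplers, or when evaluations run in parallel, but it does not give a serial speed-up over $m$ steps of the mixture kernel. Second, the constant has not been optimized and is too large to certify a gain at values such as $m=20$. What it establishes is uniformity in $\pi$, $d$ and $m$. Third, the competitors are reversible, and the component-wise result concerns random scans.

It would be useful to find the true size of the constant. It is also open whether a similar theorem holds for gradient-based proposals, for which we do not have an analogue of the symmetry (S).
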